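# Roundoff error in Metropolis algorithms with polynomial potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the random walk Metropolis algorithm with standard normal increments for a density proportional to $e^{-U}$, where $U$ is a polynomial on $\mathbf R^d$, when the state is rounded off after each iteration. Suppose that the exact chain is geometrically ergodic. If $d\le2$, every sufficiently small roundoff error preserves this property. For each $d\ge3$ this is false. Given $\epsilon>0$, we construct $U$, with one critical point and asymptotically flat contours, for which rounding down to any fine grid gives convergence no faster than $\exp(-n^\epsilon)$. Rounding to the nearest grid point also destroys geometric ergodicity. The form of the lower bound is optimal: in every dimension, sufficiently small roundoff leaves a rate $\exp(-n^\gamma)$, for some $\gamma>0$ depending on $U$.

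## 1. Introduction.

A Markov chain Monte Carlo algorithm is usually analysed on a continuous state space and then run in finite precision. Roberts, Rosenthal and Schwartz (1995), referred to below as RRS, modelled the difference by a measurable *roundoff function* $h$, applied after each iteration. The kernel $P$ is replaced by

$$P_h(x,A)=P(x,h^{-1}(A)),\tag{1}$$

and the size of the error is $M_h=\sup_x|h(x)-x|$. Their main example is *rounding down*, $h(x)_i=\delta\lfloor x_i/\delta\rfloor$. We also consider *rounding to nearest*, $h(x)_i=\delta\lfloor x_i/\delta+\frac12\rfloor$.

RRS showed that geometric ergodicity can be lost however small $M_h$ is. They also found a safeguard. Suppose that

$$PV\le\lambda V+b\mathbf 1_{\mathcal C},\tag{2}$$

where $V\ge1$, $\lambda<1$ and $\mathcal C$ is a small set. If $\log V$ is uniformly continuous, then $P_h$ satisfies an inequality of the same form whenever $M_h$ is small enough.

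They left open when such a $V$ exists. As one source of examples they suggested the function $V=f^{-1/2}$, which Roberts and Tweedie (1996) use for random walk Metropolis algorithms with target density $f$. But when $f$ decays faster than exponentially, the logarithm of this function is not uniformly continuous. Sometimes another drift function is available; for a normal target, $e^{s|x|}$ will do. The counterexample of RRS does not indicate whether this is typical, since its steps shrink to zero in the tails and are eventually smaller than the error.

We settle this question for polynomial potentials. Throughout, $U$ is a polynomial on $\mathbf R^d$ with $\int e^{-U}<\infty$, and $\pi$ has density proportional to $e^{-U}$. The chain $P$ proposes $x+Z$, where $Z\sim N(0,I)$, and accepts with probability

$$\alpha(x,Z)=\min\{1,e^{U(x)-U(x+Z)}\}.$$

As in (1), only the state is rounded, and $\alpha$ is computed exactly.

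Our main result is an example (Theorem 1). In each dimension $d\ge3$ we construct $U$ for which $f^{-1/2}$ is a drift function and the acceptance probability tends to $\frac12$ in the tails. Nevertheless, both standard roundings destroy geometric ergodicity at every fine precision. In particular, no drift function has a uniformly continuous logarithm. For any prescribed $\epsilon>0$, we can arrange that rounding down gives stationary tails at least $\exp(-R^\epsilon)$ and convergence no faster than $\exp(-n^\epsilon)$.

We then show that the example is extreme in two respects. Suppose that $P$ is geometrically ergodic. If $d\le2$, a drift function with uniformly continuous logarithm always exists (Theorem 9). In any dimension, sufficiently small roundoff leaves a stretched exponential rate and stretched exponential tails, and the stationary distributions converge weakly to $\pi$ as $M_h\to0$ (Theorems 10 and 11).

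The closest earlier work, besides RRS, is that of Breyer, Roberts and Rosenthal (2001), who extend their analysis to errors proportional to $|x|$. Later perturbation theory is surveyed by Rudolf, Smith and Quiroz (2024). It typically assumes a geometric drift inequality for the perturbed chain (Ferré, Hervé and Ledoux, 2013; Rudolf and Schweizer, 2018) or closeness in an operator norm (Negrea and Rosenthal, 2021). Medina-Aguayo, Lee and Roberts (2016) obtain unstable Metropolis chains by a different perturbation, namely noise in the acceptance ratio. Our example satisfies the bound $|\nabla^2U|\le L_0+L_1|\nabla U|$ under which Power (2026) controls acceptance rates for steep potentials, so that bound does not protect against roundoff.

Section 2 gives the example. Section 3 describes polynomials near infinity, and Section 4 treats dimensions one and two. Sections 5 and 6 contain the results for general dimension.

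We write $\|\cdot\|$ for total variation distance, and $c,C$ for positive constants which may change from line to line. Note that $P_h(x,A)>0$ for every $x$ whenever $h^{-1}(A)$ has positive Lebesgue measure, and that for fixed $A$ this holds uniformly on compact sets. Indeed, on a compact set $P(x,\cdot)$ dominates one fixed measure with a positive density. Hence $P$ and all the $P_h$ are irreducible and aperiodic, and compact sets are small for them. Conversely, small sets for $P$ are bounded, since $P^n(x,B)\to0$ as $|x|\to\infty$ for bounded $B$. We may therefore take $\mathcal C$ compact in (2).

## 2. A polynomial target for which roundoff matters.

**Theorem 1.** *Let $d\ge3$ and $\epsilon>0$. There is a polynomial $U\ge0$ on $\mathbf R^d$ with the following properties.*

*(a) We have $x\cdot\nabla U(x)>0$ for $x\ne0$. As $|x|\to\infty$,*

$$\frac{x\cdot\nabla U(x)}{|x|}\to\infty,\qquad\frac{|\nabla^2U(x)|}{|\nabla U(x)|}\to0,\qquad\mathbf E\,\alpha(x,Z)\to\tfrac12.$$

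*The chain $P$ satisfies (2) with $V=e^{U/2}$, and so is geometrically ergodic.*

*(b) Let $h$ be rounding down, with $0<\delta\le1/(3\sqrt d)$. Then $P_h$ has a unique stationary distribution $\pi_h$. For each starting point $x_0$, and all sufficiently large $R$ and $n$,*

$$\pi_h\{|x|\ge R\}\ge\exp(-R^\epsilon),\qquad\|P_h^n(x_0,\cdot)-\pi_h\|\ge\exp(-n^\epsilon).$$

*(c) Let $h$ be rounding to nearest, with $0<\delta\le1/(3\sqrt d)$. Then $P_h$ has a unique stationary distribution $\pi_h$, and for each $x_0$,*

$$\pi_h\{|x|\ge R\}=e^{-o(R)},\qquad\|P_h^n(x_0,\cdot)-\pi_h\|=e^{-o(n)}.$$

The idea is as follows. Far out along one axis, $U$ has two parallel valleys which slope in opposite directions. They are very close together compared with their length. A short run of rounding errors can lift the chain over the ridge between them, and each crossing is followed by a long slide. While the chain shuttles in this way, it feels almost no pull towards the origin.

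To construct $U$, use the orthonormal coordinates

$$u=\frac{4x_1+3x_2}5,\qquad v=\frac{3x_1-4x_2}5,\qquad w=-x_3,\qquad y=(x_4,\dots,x_d).$$

Fix an even integer $q\ge4$ with $q>3/\epsilon$, and put $D=2q(q-1)$. Since $q+1$ is coprime to $D$, we can choose an integer $K\ge2q+1$ such that $D$ divides

$$m=K(q+1)+D+1.$$

Then $K$ is odd. Define

$$g(v,w)=v(v^q-w),\qquad S(u,v,w,y)=u^{2q}+v^D+\sum_{i\ge3}x_i^{2q-2}-uvw^{2q-3},$$

$$U=\Lambda\Big(u^{m/(q-1)}+\sum_{i\ge3}x_i^{m/q}\Big)+\int_0^vg(s,w)^KS(u,s,w,y)\,ds.\tag{3}$$

The exponents in the bracket are even integers. For $x\neq0$ we shall write $\nu(x)=\nabla U(x)/|\nabla U(x)|$.

**Lemma 2.** *If $\Lambda$ is large enough, then part (a) holds. Moreover, as $|x|\to\infty$, uniformly for bounded $z$,*

$$U(x+z)-U(x)=|\nabla U(x)|\,\big(\nu(x)\cdot z+o(1)\big).\tag{4}$$

**Proof.** Give $u$ weight $q-1$, give $v$ weight $1$, and give each remaining coordinate weight $q$. Then $g$, $S$ and $U$ are weighted homogeneous, of degrees $q+1$, $D$ and $m$. Put

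$$\rho=\max\{|u|^{1/(q-1)},\,|v|,\,|x_3|^{1/q},\dots,|x_d|^{1/q}\}.$$

The quantity $|uvw^{2q-3}|$ is a weighted geometric mean of $u^{2q}$, $v^D$ and $w^{2q-2}$, with all three weights less than one. By the arithmetic–geometric mean inequality, $S\asymp\rho^D$.

The operator $x\cdot\nabla$ preserves weighted degree. Applied to the bracket in (3), it gives a non-negative polynomial which vanishes only on the $v$-axis. Applied to the integral, it gives a polynomial equal to $v^m$ on that axis. By compactness of $\{\rho=1\}$, we have $x\cdot\nabla U\ge c\rho^m$ for large $\Lambda$. In particular $U\ge0$. For $\rho\ge1$ we have $|x|\le C\rho^q$, so

$$|\nabla U|\ge x\cdot\nabla U/|x|\ge c\rho^{m-q}.$$

The second derivatives not involving $v$ are $O(\rho^{m-2q+2})=o(|\nabla U|)$. For the others, put $G=|g|/\rho^{q+1}\le2$. Since $U_v=g^KS$,

$$|U_v|\asymp G^K\rho^{m-1},\qquad|\nabla U_v|\le CG^{K-1}\rho^{m-2}.\tag{5}$$

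If $G\ge\rho^{-1/2}$, then $|\nabla U_v|\le C\rho^{-1/2}|U_v|$. Otherwise $|\nabla U_v|\le C\rho^{m-q-2}$, because $K-1\ge2q$. Thus $|\nabla^2U|=o(|\nabla U|)$, and integration along segments gives (4).

Since $|\nabla U|\to\infty$, it follows from (4) that

$$\mathbf E\,\big|\alpha(x,Z)-\mathbf 1\{\nu(x)\cdot Z<0\}\big|\to0.\tag{6}$$

We finish as in Roberts and Tweedie (1996) and Jarner and Hansen (2000). For $V=e^{U/2}$,

$$\frac{PV(x)}{V(x)}=\mathbf E\,e^{-|U(x+Z)-U(x)|/2}+1-\mathbf E\,\alpha(x,Z).$$

This is at most $2$ everywhere and tends to $\frac12$, which gives (2). ∎

Fix such a $\Lambda$, and let $h$ be one of the two roundings, with $\delta\le1/(3\sqrt d)$. From a point of the lattice $\delta\mathbf Z^d$, the step $\Delta$ of the rounded chain is $h(Z)$ if the proposal is accepted, and $0$ otherwise.

To treat both roundings together, we temporarily give $Z$ mean $\theta$ in the $w$ direction, keeping the acceptance rule $\alpha$. We call this the *tilted chain*, and note that (6) still holds for it. For rounding down we take $\theta=0$, and for rounding to nearest we take any $\theta\in(0,1]$. Constants may depend on $\delta$ and $\theta$. Put $\mu=\frac12\mathbf E\,w(h(Z))$. Then

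$$\mu=\delta/4\ \text{ for rounding down},\qquad\mu\ge\theta/4\ \text{ for rounding to nearest}.\tag{7}$$

The first statement holds because $\lfloor a\rfloor+\lfloor-a\rfloor=-1$ for almost every $a$. For the second, let $[a]$ be the multiple of $\delta$ nearest to $a$, and let $\xi\sim N(0,1)$. Then $2\mu=\mathbf E[\theta+\xi]$ vanishes at $\theta=0$, and its derivative in $\theta$ is $\mathbf E(\xi\,[\theta+\xi])\ge1-\delta/2\ge\frac12$.

We first show that rounding allows motion in either $v$ direction, whatever the slope. This is the reason for taking the $v$-axis oblique to the lattice.

**Lemma 3.** *There are $L<\infty$ and $c>0$ such that, from every sufficiently distant lattice point and for each $\sigma=\pm1$, the tilted chain has probability at least $c$ of a step with $|\Delta|\le L$ and $\sigma v(\Delta)\ge\delta/5$.*

**Proof.** Let $O_\sigma$ be the interior of $\{z:\sigma v(h(z))\ge\delta/5\}$. We claim that $O_\sigma$ meets $\{z:\nu\cdot z<0\}$ for every unit vector $\nu$. Since $O_\sigma$ contains the half-space $\{\sigma v>2\delta\}$, this is clear unless $\nu\cdot z\equiv\sigma v(z)$. In that case the following points suffice.

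| Rounding | $\sigma$ | $(z_1,z_2)/\delta$ | $5v(z)/\delta$ | $5v(h(z))/\delta$ |
|---|---|---|---|---|
| down | $+1$ | $(1.1,\ 0.9)$ | $-0.3$ | $3$ |
| down | $-1$ | $(1.9,\ 1.1)$ | $1.3$ | $-1$ |
| nearest | $+1$ | $(-1.4,\ -0.6)$ | $-1.8$ | $1$ |
| nearest | $-1$ | $(1.4,\ 0.6)$ | $1.8$ | $-1$ |

By compactness of the unit sphere, there are finitely many balls in $O_\sigma$ such that every $\nu$ satisfies $\nu\cdot z\le-c$ throughout one of them. By (4), proposals in the ball belonging to $\nu(x)$ are accepted when $|x|$ is large. ∎

For $t>0$ put $\ell=\ell(t)=\lceil t^{q-2}\rceil$, and let $A=d+1$. Call a lattice point *good, with scale $t$*, if

$$w=t^q,\qquad|u|\le A\ell(t),\qquad|v|\le2t,\qquad|y|\le2Aw/\mu.$$

**Lemma 4.** *Start the tilted chain at a good point with sufficiently large scale $t$. With probability at least $e^{-Ct}$, it reaches within $2\ell$ steps a good point satisfying*

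$$\mu\ell/2\le w-t^q\le A\ell.$$

**Proof.** Choose $\sigma=\pm1$ so that $\sigma u\ge0$ at the starting point, and write $s=v-\sigma t$. Limits are taken as $t\to\infty$. Note that $t=o(\ell)$.

*Crossing.* While $|s|>L$, require the chain to make a step towards $s=0$ as in Lemma 3. Initially $|s|\le3t$, so at most $15t/\delta$ steps are needed. With probability at least $e^{-Ct}$, the chain therefore reaches $\{|s|\le L\}$ in $O(t)$ steps, having moved a distance $O(t)$.

*The valley.* From (3),

$$U_u(0,v,1,y)=-\int_0^va\,g(a,1)^K\,da.$$

This is odd in $v$, and is positive at $v=1$ because $g(a,1)<0$ on $(0,1)$. Choose $\eta\in(0,\frac12)$ so that it is positive on $[1-\eta,1+\eta]$. Consider the region

$$B=\big\{|u|\le2A\ell,\ \ |s|\le\eta t,\ \ |w-t^q|\le A\ell,\ \ |y|\le2At^q/\mu+A\ell\big\}.$$

Uniformly on $B$ we have $u/t^{q-1}\to0$, $w/t^q\to1$ and $\rho\asymp t$. By homogeneity, $\sigma U_u$ is positive and of order $t^{m-q+1}$, while the derivatives in $w$ and $y$ are $O(t^{m-q})$.

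Also $w^{1/q}=t+O(1/t)$ on $B$. Hence $g$, and with it $U_v$, has the sign of $s$ when $|s|\ge1$. By (5), $|U_v|=O(t^{m-1-K/2})=o(|U_u|)$ when $|s|\le\sqrt t$, and $|U_v|\asymp t^{m-1}$ when $|s|\ge\eta t/2$. Thus, uniformly on $B$, the components of $\nu$ behave as follows:

(i) $\sigma\nu_u>0$, and the $w$ and $y$ components tend to $0$;

(ii) $\nu_v\to0$ where $|s|\le\sqrt t$, and $\nu_v$ has the sign of $s$ elsewhere;

(iii) $|\nu_v|\to1$ where $|s|\ge\eta t/2$.

Let $\nu'$ be the normalised projection of $\nu$ onto the $(u,v)$-plane. By (i), (6) and the Cauchy–Schwarz inequality,

$$\mathbf E\Delta=\mathbf E\big(h(Z);\ \nu'\cdot Z<0\big)+o(1).$$

The event here has probability $\frac12$ and is independent of $Z_3$. Hence $\mathbf E\,w(\Delta)=\mu+o(1)$. The projection of $\mathbf E\Delta$ onto the $(u,v)$-plane differs from $-\nu'/\sqrt{2\pi}$ by at most $\delta/\sqrt2+o(1)$, which is less than $\frac17$ for large $t$.

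Now put $\psi=\sigma u+(s^2+\sqrt t)^{1/2}$. Then $|\nabla\psi|\le\sqrt2$ and $|\nabla^2\psi|\le t^{-1/4}$. By (i) and (ii),

$$\nabla\psi\cdot\nu'=|\nu_u|+|\nu_v|+o(1)\ge1-o(1).$$

So the expected increment of $\psi$ from any point of $B$ is at most

$$-\frac1{\sqrt{2\pi}}+\frac{\sqrt2}7+o(1)\le-\frac16.$$

By (iii), the expected increment of $\pm s$ is also at most $-\frac16$ wherever $\pm s\ge\eta t/2$.

*Sliding.* After the crossing, run the chain for $\ell$ further steps. Let $s_j$ be the value of $s$ after $j$ of these, and let $\tau$ be the exit time from $B$. We have $|\Delta|\le|Z|+\frac13$. The last drift bound therefore gives, for some small fixed $\kappa>0$,

$$\mathbf E\big(e^{\pm\kappa s_{j+1}}\mid\text{past}\big)\le e^{\pm\kappa s_j}+Ce^{\kappa\eta t/2}\qquad(j<\tau).$$

It follows that

$$\mathbf P(|s_{\tau\wedge\ell}|>\eta t)\le C\ell e^{-\kappa\eta t/2}\to0.$$

Also $\mathbf E|Z|+\frac13\le\sqrt{d+1}+\frac13<d$. So with probability tending to one, the path length, including the crossing, is at most $A\ell$. On that event the chain cannot violate the other constraints defining $B$. Hence $\mathbf P(\tau>\ell)\to1$.

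The increments of $w$ and $\psi$ have bounded variances. Apply Chebyshev's inequality to their martingale parts, stopped at $\tau$. With probability tending to one, the slide increases $w$ by at least $2\mu\ell/3$ and decreases $\psi$ by at least $\ell/7$.

Both the displacement during the crossing and $\psi-\sigma u$ on $B$ are $O(t)=o(\ell)$. Over the two stages together, therefore, $w$ increases by at least $\mu\ell/2$, $\sigma u$ decreases, and the displacement is at most $A\ell$. Since $\sigma u$ began in $[0,A\ell]$, it ends in $[-A\ell,A\ell]$. The increase in $|y|$ is at most $2A/\mu$ times that in $w$. Finally $|v|\le2t$, and the scale has increased. The final point is therefore good. ∎

**Proof of Theorem 1.** Part (a) is Lemma 2.

We next construct $\pi_h$. The polynomials $z\mapsto(U(x+z)-U(x))/|\nabla U(x)|$ have degree at most $m$. By (4), they are bounded by $C(1+|z|)^m$ for large $|x|$. Hence, at distant lattice points,

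$$\frac{P_hU(x)-U(x)}{|\nabla U(x)|}=\mathbf E\big(\nu\cdot h(Z);\ \nu\cdot Z<0\big)+o(1)\le-\frac1{\sqrt{2\pi}}+\frac16+o(1),$$

where $Z$ is untilted. The chain enters the lattice in one step, and all its transition probabilities there are positive. Foster's criterion gives a unique stationary distribution, which charges every lattice point.

Fix a good point $x_*$ of large scale. Starting there, apply Lemma 4 repeatedly until $w\ge R$. For large $R$ the final value of $w$ is at most $2R$. Each application takes at most $4/\mu$ steps per unit increase in $w$, so the total time is at most $n_R=\lfloor8R/\mu\rfloor$.

Each application increases $t^q$ by at least $\mu t^{q-2}/2$, and hence increases $t^2$ by at least a constant. There are thus at most $CR^{2/q}$ applications, each with conditional probability at least $\exp(-CR^{1/q})$. So for the tilted chain, the event

$$E=\{w(X_j)\ge R\text{ for some }j\le n_R\}$$

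has probability at least $\exp(-CR^{3/q})$.

The likelihood ratio of $n_R$ tilted increments with respect to untilted ones has second moment $e^{n_R\theta^2}$, and $n_R\theta^2\le32\theta R$ by (7). By the Cauchy–Schwarz inequality, the true rounded chain satisfies

$$\mathbf P_{x_*}(E)\ge\exp(-CR^{3/q}-32\theta R).$$

Stationarity gives $(n_R+1)\,\pi_h\{w\ge R\}\ge\pi_h\{x_*\}\,\mathbf P_{x_*}(E)$. Therefore, for large $R$,

$$\pi_h\{|x|\ge R\}\ge\exp(-CR^{3/q}-32\theta R).\tag{8}$$

Finally we compare these tails with the distance the chain can travel, in the spirit of Jarner and Tweedie (2003). Each step has length at most $|Z|+1$. So there is $a$, depending only on $d$, such that $P_h^n(x_0,\{|x|\ge an\})\le e^{-n}$ for large $n$. Hence

$$\|P_h^n(x_0,\cdot)-\pi_h\|\ge\pi_h\{|x|\ge an\}-e^{-n}.\tag{9}$$

Part (b) follows from (8) and (9), since $\theta=0$ and $3/q<\min(\epsilon,1)$. Part (c) follows because $\theta>0$ is arbitrary. ∎

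**Remark.** For this $U$, no function satisfying (2) has a uniformly continuous logarithm. Otherwise $V\circ h\le(1+\eta)V$ for small $\delta$, with $\eta$ as small as we please, and $P_h$ would be geometrically ergodic.

## 3. The shape of a polynomial at infinity.

From now on $U$ is any polynomial with $\int e^{-U}<\infty$, and $m\ge2$ is its degree. Write

$$U(x+z)-U(x)=N(x)\,p_x(z),$$

where $N(x)>0$ and the coefficient vector of $p_x$ has Euclidean norm one. Call $p$ a *limit shape* if $p_{x_k}\to p$ for some sequence with $|x_k|\to\infty$. The limit shapes form a compact set of non-constant polynomials vanishing at $0$.

The next lemma is a variant of a classical fact about polynomials (Hörmander, 1983, Section 10.2).

**Lemma 5.** *We have $N(x)\to\infty$ as $|x|\to\infty$.*

**Proof.** Otherwise all derivatives of $U$ of positive order are bounded along some sequence tending to infinity. Choose linear coordinates $(s,y)$ so that the linear forms bounded along this sequence are exactly those depending only on $s$. There is at least one $y$ coordinate.

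If $\nabla U$ did not depend on $y$, then $\partial U/\partial y_1$ would be constant, and $e^{-U}$ would not be integrable. So some first derivative of $U$ depends on $y$. Differentiating it further in $y$, we obtain a polynomial $a(s)\cdot y+b(s)$ with $a\not\equiv0$. Differentiating in $s$, we may make $a$ a non-zero constant vector. Then $a\cdot y$ is bounded along the sequence, a contradiction. ∎

Consequently, if $|x_k|\to\infty$, $p_{x_k}\to p$ and $y_k\to y$, then

$$\alpha(x_k+y_k,z)\to\mathbf 1\{p(y+z)<p(y)\}\qquad\text{whenever }p(y+z)\ne p(y).\tag{10}$$

For each $y$, this covers almost every $z$.

We use the following standard facts about semialgebraic sets (Bochnak, Coste and Roy, 1998).

- A semialgebraic function on a half-line is eventually monotone and $C^1$, with semialgebraic derivative. It is either eventually zero or asymptotic to a non-zero multiple of a power.
- Every point in the closure of a semialgebraic set is the limit of a semialgebraic curve in that set.
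- Outside a large disc, a proper algebraic subset of the plane is a finite disjoint union of semialgebraic curves $x(r)$ with $|x(r)|=r$.

By the first fact and l'Hôpital's rule, a semialgebraic curve with $|x(r)|=r$ satisfies

$$\lim_{r\to\infty}x'(r)=\lim_{r\to\infty}x(r)/r.\tag{11}$$

**Lemma 6.** *Suppose that $P$ is geometrically ergodic. Then*

*(a) every limit shape is unbounded below;*

*(b) $U(x)\ge c|x|$ for large $|x|$;*

*(c) there is $\beta\in(0,1)$ such that $N(x)\le U(x)^{1-\beta}$ for large $|x|$.*

**Proof.** For a geometrically ergodic Metropolis chain with non-atomic target, the rejection probability has essential supremum less than one (Roberts and Tweedie, 1996, Section 5). By continuity, there is $a>0$ with $\mathbf E\,\alpha(x,Z)\ge a$ for every $x$. By (10), each limit shape satisfies

$$\mathbf P\big(p(y+Z)<p(y)\big)\ge a\qquad\text{for all }y.$$

The zero set of a non-zero polynomial is null. By compactness, there is therefore $\eta>0$ such that $\mathbf P(|Q(Z)|\le\eta)\le a/2$ for all polynomials $Q$ of degree at most $m$ and norm one. The norm of $p(y+\cdot)-p(y)$ is bounded below by some $c>0$, since its leading coefficients do not depend on $y$. So for each $y$ there is $y'$ with $p(y')\le p(y)-c\eta$. This proves (a).

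By (a), compactness and Lemma 5, there are $R$ and $L$ with the following property: if $|x|\ge R$, then some step of length at most $L$ from $x$ decreases $U$ by at least $1$. Also $U\le U(x)+1$ on a ball of radius $c(1+|x|)^{-m}$ about $x$, so integrability gives $U(x)\ge-C\log(2+|x|)$. Successive decreasing steps must therefore enter $\{|x|<R\}$. This takes at least $(|x|-R)/L$ steps, which proves (b).

Suppose that $U(x_k)/N(x_k)$ were bounded along a sequence tending to infinity. Since $U$ is bounded below, the polynomials $p_{x_k}$ would have a common lower bound, contradicting (a). Thus $\max_{|x|=r}N(x)/U(x)\to0$. This function of $r$ is semialgebraic, so it is $O(r^{-c})$. Since $U(x)=O(|x|^m)$, (c) follows. ∎

## 4. Robustness of geometric ergodicity in dimensions one and two.

In the plane, a limit shape is linear in the radial direction. Only one direction is left over, whereas the valleys of Section 2 needed two.

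**Lemma 7.** *Let $d=2$, and suppose that $U(x)\to\infty$ as $|x|\to\infty$. If $|x_k|\to\infty$, $x_k/|x_k|\to e$ and $p_{x_k}\to p$, then*

$$p(ae+be^\perp)=\omega a+p_0(b),$$

*where $\omega\ge0$ and $p_0$ is a polynomial with $p_0(0)=0$.*

**Proof.** The set of triples $(1/|x|,\,x/|x|,\,p_x)$ is semialgebraic. So there is a semialgebraic curve with $|x(r)|=r$, $x(r)/r\to e$ and $p_{x(r)}\to p$. Fix $a$, and put $y_r=x(r+a)-x(r)$. Then $y_r\to ae$ by (11). We have

$$p_{x(r)}(y_r+z)-p_{x(r)}(y_r)=\frac{N(x(r+a))}{N(x(r))}\,p_{x(r+a)}(z).$$

The ratio tends to $1$, since $N(x(r))$ is asymptotic to a multiple of a power. Hence $p(ae+z)=p(ae)+p(z)$, which gives the stated form. Finally $U(x(r))$ is eventually increasing, so $\omega\ge0$. ∎

The next lemma, valid in any dimension, is a state-dependent drift argument of a familiar kind (cf. Meyn and Tweedie, 1993, Chapter 19). The point to check is the continuity of the resulting function.

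**Lemma 8.** *Let $F\ge0$ be Lipschitz. Suppose that for every sequence with $|x_k|\to\infty$ there is $T\ge1$ such that*

$$\liminf_{k\to\infty}\big(P^TF(x_k)-F(x_k)\big)<0.\tag{12}$$

*Then $P$ satisfies (2) with $\log V$ uniformly continuous.*

**Proof.** There are $T$, $R$ and $c>0$ such that

$$\min_{1\le j\le T}P^jF(x)\le F(x)-c\qquad(|x|\ge R).$$

Otherwise we could choose $|x_k|\ge k$ with $P^jF(x_k)>F(x_k)-1/k$ for all $j\le k$, contradicting (12).

Put $W=e^{sF}$. The increments of $F$ have Gaussian tails, so for small $s>0$ we get $\min_{1\le j\le T}P^jW\le(1-cs/2)W$ on $\{|x|\ge R\}$. Define $\lambda<1$ by $\lambda^T=1-cs/2$, and set

$$V=\min_{0\le j<T}\lambda^{-j}P^jW\ \ge1.$$

Then $PV\le\lambda\min_{1\le j\le T}\lambda^{-j}P^jW\le\lambda V$ on $\{|x|\ge R\}$. Elsewhere $PV\le PW$ is bounded. Thus (2) holds.

It remains to show that if $\log H$ is uniformly continuous, then so is $\log PH$. We have $|\log H(x+z)-\log H(x)|\le C(1+|z|)$, so

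$$\frac{PH(x)}{H(x)}=\mathbf E\Big(\alpha(x,Z)\frac{H(x+Z)}{H(x)}+1-\alpha(x,Z)\Big)$$

is bounded away from zero. Suppose that $|x_k-x_k'|\to0$. Along a subsequence, either $x_k$ converges, or $|x_k|\to\infty$ and $p_{x_k}$ converges. In both cases $\alpha(x_k,z)-\alpha(x_k',z)\to0$ for almost every $z$, in the second case by (10). Dominated convergence shows that $PH/H$ is uniformly continuous, as required. ∎

**Theorem 9.** *Let $U$ be a polynomial on $\mathbf R^d$ with $d\le2$, and suppose that $P$ is geometrically ergodic. Then $P$ satisfies (2) with $\log V$ uniformly continuous. Hence there is $\delta>0$ such that $P_h$ is geometrically ergodic whenever $M_h\le\delta$.*

**Proof.** The last statement follows from the first, as in the remark after Theorem 1. We verify (12).

If $d=1$, the limit shape at $\pm\infty$ is $\pm z$, and $F(x)=|x|$ satisfies $PF-F\to-1/\sqrt{2\pi}$. (This case is contained in Mengersen and Tweedie, 1996.)

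Let $d=2$, and use polar coordinates $(r,\varphi)$. By Lemma 6(b), the leading homogeneous part $U_m$ of $U$ is non-negative. After a rotation, we may assume that it is positive on an arc $J=\{|\varphi|\le\varphi_0\}$ of the unit circle. Define

$$\Psi(r,\varphi)=\int_0^\varphi\operatorname{sign}\partial_\varphi U(r,\varphi')\,d\varphi',\qquad0\le\varphi\le2\pi.$$

If $\partial_\varphi U\equiv0$, then $\Psi=0$. Otherwise, outside a large disc, the zeros of the polynomial $\partial_\varphi U$ form finitely many curves $\varphi=\varphi_j(r)$, and $r\varphi_j'(r)\to0$ by (11). Along a ray, the integrand can change only at one of these curves. Hence, uniformly in $\varphi$ and in $r'\ge r$,

$$|\Psi(r',\varphi)-\Psi(r,\varphi)|\le2\sum_j\int_r^{r'}|\varphi_j'|=o(1/r)\,(r'-r).\tag{13}$$

Let $\chi$ be a smooth function from the circle to $[0,1]$, equal to $0$ near $\varphi=0$ and to $1$ outside $\{|\varphi|\le\varphi_0/2\}$. By (13), $r\chi\Psi$ is Lipschitz outside a large disc. A radial cutoff gives a Lipschitz function $H$ on $\mathbf R^2$, equal to $r\chi\Psi$ for large $r$, with $|H|\le2\pi r$. We take

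$$F=r+\kappa H,$$

where $\kappa\in(0,\frac1{4\pi}]$ will be chosen shortly. In checking (12), we may assume that $x_k/|x_k|\to e$ and $p_{x_k}\to p$.

Suppose first that $e\in J$. Then $p$ is linear, with gradient in the direction $\nu=\nabla U_m(e)/|\nabla U_m(e)|$. By Euler's identity, $\nu\cdot e$ is bounded below by a positive constant on $J$. The expected one-step increment of $r$ tends to $-\nu\cdot e/\sqrt{2\pi}$, while that of $\kappa H$ is at most $C\kappa$. We fix $\kappa$ so small that (12) holds with $T=1$ for all $e\in J$.

Now suppose that $e\notin J$, and let $x_k$ have polar coordinates $(r_k,\vartheta_k)$. Pass to a subsequence along which $1+\kappa\Psi(r_k,\vartheta_k)$ converges to some $\zeta\ge\frac12$, and the $1$-Lipschitz functions

$$b\mapsto\int_0^b\operatorname{sign}\partial_\varphi U(r_k,\vartheta_k+b'/r_k)\,db'$$

converge locally uniformly to some $G$. Take $e^\perp$ in the direction of increasing $\varphi$. By (13),

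$$F(x_k+ae+be^\perp)-F(x_k)\to\zeta a+\kappa G(b).$$

Write $p=\omega a+p_0(b)$ as in Lemma 7. Dividing $\partial_\varphi U(r_k,\vartheta_k+b/r_k)$ by $r_kN(x_k)$ gives the limit $p_0'(b)$. So if $p_0\not\equiv0$, then $G'=\operatorname{sign}p_0'$ almost everywhere.

Let $(a_j,b_j)$ be the chain which starts at $0$, proposes standard normal increments $(Z_1,Z_2)$, and accepts exactly when $p$ decreases. Drive it and $P$ with the same increments, and use the same uniform variables for the acceptance decisions for every $k$. By (10), their first $T$ decisions almost surely agree for large $k$. By dominated convergence,

$$P^TF(x_k)-F(x_k)\to\zeta\,\mathbf Ea_T+\kappa\,\mathbf EG(b_T).\tag{14}$$

We show that this limit is negative for large $T$.

If $p_0\equiv0$, then $\omega>0$. In this case $\mathbf Ea_T=-T/\sqrt{2\pi}$, while $b_j$ is a centred random walk and $\mathbf EG(b_T)\le\sqrt T$. This suffices.

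Suppose that $p_0\not\equiv0$. As $b\to\pm\infty$, the acceptance region tends to a half-plane $\{\nu\cdot Z<0\}$, where $\nu_2$ is non-zero and has the sign of $p_0'(b)$. The expected increment of $G$ tends to $-|\nu_2|/\sqrt{2\pi}$. So it is at most $-\eta<0$ outside some interval $I=[-B,B]$. Let $n_T$ be the expected number of times $j<T$ with $b_j\in I$. Then, for a constant $C_1$,

$$\mathbf EG(b_T)\le-\eta T+C_1n_T.\tag{15}$$

If $\omega=0$, then $\mathbf Ea_T=0$, and $p_0$ is unbounded below by Lemma 6(a). From any point of $I$, the chain has probability at least $c$ of jumping to $\{p_0<\min_Ip_0\}$, after which it never returns to $I$. Hence $n_T$ is bounded, and (15) suffices.

If $\omega>0$, the expected increment of $a$ from a point with second coordinate $b$ is

$$-\frac1{\sqrt{2\pi}}\,\mathbf E\exp\Big(-\frac{(p_0(b+Z_2)-p_0(b))^2}{2\omega^2}\Big).$$

This is negative and continuous in $b$, so $\mathbf Ea_T\le-cn_T$. For small $s>0$, the function $e^{sG}$ has non-positive expected increment outside $I$, and bounded expected increment on $I$. Thus $\mathbf Ee^{sG(b_T)}\le1+CT$, and Jensen's inequality gives $\mathbf EG(b_T)\le C\log T$ for $T\ge2$. If $n_T\ge\eta T/(2C_1)$, the limit in (14) is at most $-cT+C\log T$. Otherwise it is at most $-\kappa\eta T/2$, by (15). ∎

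**Remark.** The argument for $e\in J$ works in every dimension. So if $U_m$ is positive away from the origin, Lemma 8 applies with $F(x)=|x|$. An example such as that of Theorem 1 must therefore have a degenerate leading part.

## 5. Rate of convergence in general dimension.

For $d\ge3$ there may be no drift function of the kind required by RRS. However, an exact step decreases $U$ on average by a multiple of $N$, while roundoff changes it on average by only $O(M_hN)$. This is enough for a subgeometric rate.

We use the following result of Douc, Fort, Moulines and Soulier (2004, Proposition 2.5 and Section 2.3). Let $0<a<1$. Let $\phi$ be positive, concave, non-decreasing and differentiable on $[1,\infty)$, with $\phi(v)=cv(\log v)^{1-1/a}$ for large $v$. Suppose that an irreducible aperiodic kernel $Q$ satisfies

$$QV\le V-\phi\circ V+b\mathbf 1_{\mathcal C},\tag{16}$$

with $V\ge1$ finite and $\mathcal C$ small. Then $Q$ has a unique stationary distribution, and from each starting point the total variation distance to it is $O(\exp(-c'n^a))$ for some $c'>0$.

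**Theorem 10.** *Let $U$ be a polynomial on $\mathbf R^d$, and suppose that $P$ is geometrically ergodic. There are $\delta,\gamma>0$ such that, whenever $M_h\le\delta$, the chain $P_h$ has a unique stationary distribution $\pi_h$, and for each $x_0$,*

$$\|P_h^n(x_0,\cdot)-\pi_h\|\le\exp(-n^\gamma)\qquad\text{for all sufficiently large }n.$$

**Proof.** By Lemma 6 we may add a constant to $U$ so that $U\ge1$, and then choose $\beta$ as in part (c). Put $a=\beta/m$ and $V=\exp(U^a)$. Take $\delta\le1$. All estimates below are uniform over $h$ with $M_h\le\delta$.

Let $X$ be the result of one exact step from $x$, and put $\xi=p_x(h(X)-x)$. Thus $U(h(X))=U(x)+N(x)\xi$. Since $p_x$ has norm one,

$$|\xi|\le C(1+|Z|)^m,\qquad|\xi-p_x(X-x)|\le C\delta(1+|Z|)^m.$$

Along a sequence with limit shape $p$, (10) gives $\mathbf E\,p_x(X-x)\to\mathbf E\min\{p(Z),0\}$. This limit is continuous in $p$, and is negative by Lemma 6(a). By compactness, we can choose $\delta$ so that $\mathbf E\xi\le-c$ for all large $|x|$.

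Let $Y=U(h(X))^a-U(x)^a$ and $\kappa=aU(x)^{a-1}N(x)$. By Lemma 6, $\kappa\to0$ as $|x|\to\infty$. Concavity gives $Y\le\kappa\xi$. Since $(1+t)^a-1\le t^{1/m}$ for $t\ge0$, we also have, for large $|x|$,

$$Y\le U(x)^a\Big(\frac{N(x)|\xi|}{U(x)}\Big)^{1/m}\le|\xi|^{1/m}\le C(1+|Z|).$$

Apply the inequality $e^t\le1+t+t^2e^{\max(t,0)}$ to the smaller of these two upper bounds. It gives

$$e^Y\le1+\kappa\xi+\kappa^2\xi^2e^{C(1+|Z|)}.$$

Taking expectations, and using Lemma 5, we find that for large $|x|$,

$$\frac{P_hV(x)}{V(x)}\le1-c\kappa+C\kappa^2\le1-c'\,(\log V(x))^{1-1/a}.$$

On compact sets $P_hV$ is bounded, because $U(x)^a\le C(1+|x|)$. Hence $P_h$ satisfies (16), with $\phi$, $b$ and a compact $\mathcal C$ which do not depend on $h$. The result follows for any $\gamma\in(0,a)$. ∎

By Theorem 1(b), the exponent $\gamma$ cannot be chosen independently of $U$ in any dimension $d\ge3$.

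## 6. Closeness of the stationary distributions.

RRS deduce weak convergence of the stationary distributions from a log-Lipschitz drift function. For polynomial potentials, the conclusion holds even when no such function exists.

**Theorem 11.** *Let $U$ be a polynomial on $\mathbf R^d$, and suppose that $P$ is geometrically ergodic. Then, for some $\delta,\gamma>0$,*

$$\sup_{h:\,M_h\le\delta}\int\exp(|x|^\gamma)\,\pi_h(dx)<\infty,$$

*and $\pi_{h_k}$ converges weakly to $\pi$ whenever $M_{h_k}\to0$.*

**Proof.** Keep the notation of the last proof. By (16) and Meyn and Tweedie (1993, Theorem 14.3.7), we have $\pi_h(\phi\circ V)\le b$. Together with Lemma 6(b), this gives the moment bound for any $\gamma\in(0,a)$. In particular, the $\pi_h$ are tight.

If $H$ is bounded and Lipschitz, then

$$\pi_h(H)=\pi_h\big(P(H\circ h)\big)=\pi_h(PH)+O(M_h).$$

The function $PH$ is bounded and continuous. So every weak limit point of $\pi_{h_k}$ is stationary for $P$, and therefore equals $\pi$. ∎

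**Remark.** Theorem 1(b) shows that this $\gamma$ must also depend on $U$ when $d\ge3$. We have not determined whether rounding to nearest can force arbitrarily small exponents, nor the least degree for which geometric ergodicity can be lost.
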